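# Least squares ReLU networks on the sphere: bounded weights and simultaneous approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $L^2$ approximation on $\mathbf S^d$, $d\ge2$, with the uniform measure, by networks made of $M$ ReLU units without thresholds and a free linear term. The weights are unconstrained and no derivative enters the loss. We prove that the outer weights of every best approximant have absolute sum at most $C(d)$ times the variation seminorm of the target, whatever $M$ is. For targets whose odd part is linear, we prove that best approximation is bounded in $H^t$ for $1/2<t<3/2$. If such a target lies in $H^r$, $1/2<r\le(d+3)/2$, its derivatives of order $t<3/2$, $t\le r$, are approximated at the optimal rate $M^{-(r-t)/d}$. On the unit ball of the variation space the worst gradient error has exact order $M^{-1/3-1/(2d)}$, which is slower than the rate obtained by fitting the gradient. These estimates hold for every network that cannot be improved by exchanging $d+4$ units and refitting the outer weights.

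*Keywords:* Spherical neural networks; Simultaneous approximation; Best approximation; Variation norm; Laplace–Beltrami operator

## 1. Introduction

Fields measured over the surface of a planet are modelled by functions on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$ [6]. Often a derivative of the field is wanted, while only its values are fitted. For spherical polynomials (SPs) this causes no difficulty. The least squares polynomial is a partial sum of the spherical harmonic expansion, so it is also the best approximation in every $L^2$ Sobolev norm.

Spherical neural networks (SNNs),
$$\sum_{j=1}^M a_j\phi(\langle w_j,x\rangle+b_j),\tag{1.1}$$
were proposed in [13] as a nonlinear alternative. Lin and Cao [12] showed that, for a smooth non-polynomial activation, $O(n^d)$ units approximate a function and its Laplace–Beltrami derivatives as well as SPs of degree $n$ do, up to a constant. Further constructions have been given for analytic activations [10] and for the ReLU $\sigma(t)=\max(t,0)$ [1,14,17]. These results say that a good network exists. In practice, as [12] points out, the parameters are found by minimizing a loss, and the minimizer need not resemble the constructed network.

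Two questions therefore remain. Does the network that best fits the values also fit the derivatives? Do its weights stay bounded as the width grows?

An approximation rate answers neither question. Two ReLU units with nearly equal inner weights and large opposite outer weights form something close to a jump. Adding a small multiple of such a pair to a good approximant hardly changes the $L^2$ error, but can make the gradient error and the weights as large as we like. For smooth activations a best approximant may not even exist [18]. For ReLU networks with a linear term on Euclidean domains, existence was proved in [5], by a compactness argument at fixed width.

The aim of this paper is to answer both questions, with constants independent of the width, for the networks
$$N(x)=\langle v,x\rangle+\sum_{j=1}^{m}a_j\sigma(\langle w_j,x\rangle),\qquad m\le M,\tag{1.2}$$
and the loss $\|f-N\|_{L^2(\mathbf S^d)}$. We show that the nonlinear map from a target to its best approximant is bounded in the variation seminorm and in $H^t$, $1/2<t<3/2$. Simultaneous approximation is then automatic, and we determine its order. The proof shows first that units can crowd together only where the target is locally large. It then shows that a few nearby units cannot carry large cancelling weights.

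Section 2 collects the facts about spherical harmonics that we need. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2. Spherical harmonics

Throughout, $d\ge2$ and
$$s=(d+3)/2 .$$
Constants in $\lesssim$ and $\asymp$ depend only on $d$ and on the smoothness indices involved. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbf S^d)$, and $(\cdot,\cdot)$ for the $L^2$ pairing and its extension to distributions. Let $Y_k$ be the projection onto the spherical harmonics of degree $k$, on which the Laplace–Beltrami operator $\Delta$ equals $-k(k+d-1)$. For $\alpha\in\mathbf R$ and $n\ge1$ put
$$\|g\|_{\alpha,n}^2=\sum_{k\ge0}(n+k)^{2\alpha}\|Y_kg\|_2^2,\qquad \|g\|_{H^\alpha}=\|g\|_{\alpha,1}.$$
Thus $\|g\|_{H^t}\asymp\|g\|_2+\|(-\Delta)^{t/2}g\|_2$ for $t>0$. The space $W^a_\infty$ consists of the functions with bounded derivatives up to order $a$.

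In the rest of this section all functions and distributions are even. We regard them as living on the projective space $\mathbf P^d=\mathbf S^d/\pm$, with geodesic distance $\rho$ and closed balls $B(z,h)$.

Let $\phi_w(x)=\frac12|\langle w,x\rangle|$ and $Tg(x)=(g,\phi_x)$, so that $T\delta_z=\phi_z$. By the Funk–Hecke formula [7], $T$ acts on harmonics of even degree $k$ as multiplication by
$$\tau_k=(-1)^{k/2-1}\frac{\pi^{(d-1)/2}\,\Gamma((k-1)/2)}{2\,\Gamma((k+d+2)/2)},\qquad |\tau_k|\asymp(1+k)^{-s}.$$
Hence $T$ is an isomorphism from $H^\alpha$ onto $H^{\alpha+s}$. The operator $A=T^2$ has the arc-cosine kernel [2]
$$\kappa(w,w')=(\phi_w,\phi_{w'})=c_d\Big(\frac\pi2\langle w,w'\rangle+|w||w'|(\sin\theta-\theta\cos\theta)\Big),\tag{2.1}$$
where $c_d>0$ and $\theta$ is the angle between $w$ and $w'$. On $\mathbf P^d$ this kernel is smooth off the diagonal, and
$$|\nabla^a\kappa|\lesssim1\quad(a\le3),\qquad|\nabla^4\kappa(z,z')|\lesssim\rho(z,z')^{-1}.\tag{2.2}$$
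In particular $A$ maps finite measures boundedly into $W^3_\infty$.

We use the standard localization estimate [4, Section 2.6].

**Lemma 1.** *Let $R\ge1$. Let $h\in C^\infty[0,\infty)$ be constant on $[0,R/4]$, vanish on $[4R,\infty)$, and satisfy $|h^{(j)}|\le C_jR^{-j}$ for all $j\ge0$. Then the kernel $K$ of $\sum_kh(k)Y_k$ satisfies, for all $a,c\ge0$,*
$$|\nabla^aK(z,z')|\le C_{a,c}R^{d+a}(1+R\rho(z,z'))^{-c}.$$

Fix a smooth $\eta$ with $0\le\eta\le1$, $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. Put $V_n=\sum_k\eta(k/n)Y_k$, $Q_0=V_1$ and $Q_i=V_{2^i}-V_{2^{i-1}}$. Lemma 1 gives, for SPs $P$ of degree at most $2^{i+1}$ and $1\le p\le q\le\infty$,
$$\|\nabla^aP\|_q\lesssim2^{(a+d/p-d/q)i}\|P\|_p,\qquad\|A^{\pm1}Q_ig\|_p\lesssim2^{\mp2si}\|Q_ig\|_p .\tag{2.3}$$

An *$n$-bump* is a smooth function $\chi$, supported in a ball of radius $C/n$, with $|\nabla^a\chi|\le C_an^a$ for all $a$. Since $s-d/2=3/2$, we have
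$$\|g\|_\infty+n^{-1}\|\nabla g\|_\infty\lesssim n^{-3/2}\|g\|_{s,n},\qquad\|\chi\|_{\alpha,n}\lesssim n^{\alpha-d/2}\quad(\alpha\ge0).\tag{2.4}$$
Suppose that the $\chi_j$ are $n_j$-bumps with $n_j\ge n$, whose supports have bounded overlap. Then for $\alpha\ge0$
$$\Big\|\sum_j\chi_jg_j\Big\|_{\alpha,n}^2\lesssim\sum_j\|g_j\|_{\alpha,n_j}^2,\qquad\sum_j\|\chi_jg\|_{-\alpha,n_j}^2\lesssim\|g\|_{-\alpha,n}^2.\tag{2.5}$$
If all $n_j=n$, these inequalities hold for every real $\alpha$. They follow from the Leibniz rule for Sobolev norms of nonnegative even order, and then from interpolation and duality.

We also need polynomial weights. Let $n=2^l$, $l\ge0$, $z\in\mathbf P^d$ and $b=2d+6$. With $\theta=\rho(z,z')$ define
$$\psi(z')=\psi_{l,z}(z')=\left(\frac{1-\cos(2n\theta)/\cosh(2n\operatorname{arsinh}(1/n))}{1+n^2\sin^2\theta}\right)^{b/2}.$$
As a polynomial in $\cos\theta$, the numerator vanishes at both zeros of the denominator. On the sphere it lies in $[2/3,4/3]$. So $\psi$ is an even SP of degree at most $bn$, and
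$$\psi\asymp(1+n\theta)^{-b},\qquad|\nabla^a\psi|\le C_an^a\psi,\qquad\psi(z')\lesssim\psi(z'')(1+n\rho(z',z''))^b.\tag{2.6}$$
Consequently the operators of Lemma 1 with $R\ge n$ are bounded in the norm $\|\psi\,\cdot\|_p$. Likewise (2.3) remains true with $\psi$ inside the norms when $i\ge l$.

Given $l$, write $g_l=V_ng$ and $g_i=Q_ig$ for $i>l$, and put
$$[g]_\alpha^2=[g]^2_{\alpha,l,z}=\sum_{i\ge l}2^{2\alpha i}\|\psi g_i\|_2^2 .$$
The product $\psi g_i$ contains only degrees $k$ with $n+k\asymp2^i$. If $\chi$ is an $n$-bump supported in $B(z,C/n)$, then so is $\chi/\psi$. Therefore
$$\|\chi g\|_{\alpha,n}\lesssim\|\psi g\|_{\alpha,n}\lesssim[g]_\alpha.\tag{2.7}$$

## 3. Simultaneous approximation capability of least squares SNNs

Let $\mathcal N_M$ be the set of networks (1.2). Since $\sigma(t)=(|t|+t)/2$, each of them has a *reduced form* in which $|w_j|=1$, $a_j\neq0$ and $w_i\ne\pm w_j$ for $i\ne j$. We always use this form. The points $z_j=\pm w_j\in\mathbf P^d$ are the *nodes* of $N$.

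The odd part of a network is linear. So only targets with linear odd part can be approximated arbitrarily well, and we call these *admissible*. The variation space $\mathcal B$ consists of the functions
$$f(x)=\langle v,x\rangle+\int_{\mathbf S^d}\sigma(\langle w,x\rangle)\,d\nu(w)$$
with $\nu$ a finite signed measure. The seminorm $|f|_{\mathcal B}$ is the least total variation of such a $\nu$. We have $|N|_{\mathcal B}=\sum_j|a_j|$. Every admissible function in $H^s$ lies in $\mathcal B$, and $\mathcal B\subset H^t$ for $t<3/2$.

A network $N\in\mathcal N_M$ is *exchange-optimal* for $f$ if
$$\|f-N\|_2\le\|f-N'\|_2$$
for every $N'\in\mathcal N_M$ with at most $d+4$ nodes that are not nodes of $N$. Every best $L^2$ approximant is exchange-optimal.

Theorem 1 bounds the weights, Theorem 2 gives simultaneous approximation, and Theorem 3 shows that the rates for derivatives are exact.

**Theorem 1.** *Let $f\in\mathcal B$ and $M\ge1$. Then $f$ has a best $L^2$ approximant in $\mathcal N_M$. Every exchange-optimal $N\in\mathcal N_M$ satisfies*
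$$\sum_j|a_j|\le C|f|_{\mathcal B},\tag{3.1}$$
$$\|f-N\|_2\le CM^{-\frac12-\frac3{2d}}|f|_{\mathcal B},\qquad\|f-N\|_{H^1}\le CM^{-\frac13-\frac1{2d}}|f|_{\mathcal B},\tag{3.2}$$
*where $C$ depends only on $d$.*

**Theorem 2.** *Let $1/2<t<3/2$, let $f\in H^t$ be admissible, and let $M\ge1$. Then $f$ has a best $L^2$ approximant in $\mathcal N_M$. Every exchange-optimal $N\in\mathcal N_M$ satisfies*
$$\|f-N\|_{H^t}\le C\inf_P\Big(\|f-P\|_{H^t}+M^{-(s-t)/d}\|P\|_{H^s}\Big),\tag{3.3}$$
*where $P$ ranges over all SPs and $C=C(d,t)$. In particular $\|N\|_{H^t}\le C\|f\|_{H^t}$, and $N\to f$ in $H^t$ as $M\to\infty$.*

*If $f\in H^r$ is admissible and $1/2<r\le s$, then every exchange-optimal $N$ satisfies*
$$\|f-N\|_{H^t}\le C(d,r,t)\,M^{-(r-t)/d}\|f\|_{H^r}\qquad\text{for all }0\le t<3/2,\ t\le r.\tag{3.4}$$

**Theorem 3.** *Let $M\ge1$. The following hold with positive constants independent of $M$.*

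*(i) For $r,t$ as in (3.4), there is an even $f$ with $\|f\|_{H^r}\le1$ such that $\|f-N\|_{H^t}\ge cM^{-(r-t)/d}$ for all $N\in\mathcal N_M$.*

*(ii) There is a smooth even $f$ with $|f|_{\mathcal B}=1$ such that every exchange-optimal $N\in\mathcal N_M$ satisfies*
$$\|f-N\|_{H^1}\ge cM^{-\frac13-\frac1{2d}},\qquad\text{whereas}\qquad\inf_{N'\in\mathcal N_M}\|f-N'\|_{H^1}\le CM^{-\frac12-\frac1{2d}}.$$

The restriction $t<3/2$ is necessary, since a network with a node does not belong to $H^{3/2}$. The rate (3.4) is that of the SPs in a space of dimension comparable to $M$. So on these Sobolev balls, adding gradients to the loss, as in Sobolev training [3], cannot improve the order of the gradient error. On the variation ball it does improve the order.

By (3.1), the constraint $\sum_j|a_j|\le C|f|_{\mathcal B}$ is never active. At every width, the constrained and unconstrained problems have the same minimizers. There is also a consequence for cubature. The number $\|T\nu-\sum_ja_j\phi_{z_j}\|_2$ is the worst-case error of the rule $\sum_ja_jg(z_j)$ for $\int g\,d\nu$ in the space $H^s(\mathbf P^d)$ with kernel $\kappa$. Hence the optimal rules with free nodes and signed weights are uniformly stable.

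We now compare these results with earlier work. The closest is that of Dereich, Jentzen and Kassing [5]. For compactly supported densities they prove that minimizers exist, by showing that a limit of networks with a jump is never optimal. We borrow their idea of replacing a jump by a two-unit ramp. Their theorem gives no bound as $M$ varies. In one dimension, Jentzen and Riekert [9] reduce the search to networks whose Lipschitz constant is bounded by a quantity proportional to $M$. We know of no earlier bound, independent of the width, for the weights or derivatives of multivariate minimizers. Derivative estimates for minimizers of a regularized loss are given in [11].

The $L^2$ rate in (3.2) and the rates (3.4) were known to be attainable by suitably constructed networks [14,16,19]. Liu, Mao and Xu [14] prescribe quasi-uniform nodes and also bound the coefficients. The Bernstein and coefficient inequalities used in [15] require separated nodes. Our nodes are chosen by the loss, and nothing is assumed about their distribution. What is new is that every exchange-optimal network obeys these estimates. Theorem 3(i) is a routine bump argument, and the upper bound in Theorem 3(ii) is Makovoz's [16].

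Moving points out of crowded regions is a familiar device in optimal quantization [8]. The Caccioppoli, Hardy and Pohozaev arguments below are adapted from elliptic regularity theory.

Our setting is narrower than that of [12] in some respects. We treat the ReLU without thresholds, with a free linear term, and the population loss for the uniform measure. The dependence of the constants on $d$ is not explicit. We make no claim about gradient descent or about the cost of finding an exchange-optimal network.

## 4. Proofs

Even and odd functions are orthogonal, and the linear part of a network is free. So we may assume that $f$ is even and that networks have the form $\sum_ja_j\phi_{z_j}$.

**Lemma 2.** *If $f\in H^t$ for some $t>1/2$, then $f$ has a best approximant in $\mathcal N_M$.*

**Proof.** The measures $\sum_ja_j\delta_{z_j}$ of a minimizing sequence are bounded in $H^{-s}$. Along a subsequence the nodes converge and the measures converge weakly. The limit is supported at the limiting nodes. It has order at most one, because $s<d/2+2$, and it has order zero at a point approached by only one node.

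So the weak limit $N$ of the networks is a sum, over distinct points $z$, of terms $a\phi_z+g_{z,v}$, where
$$g_{z,v}=\tfrac{d}{dh}\phi_{z+hv}\big|_{h=0},\qquad v\perp z .$$
Here $v\ne0$ only if at least two nodes tend to $z$. The functions $g_\pm=\pm h^{-1}(\phi_{z\pm hv}-\phi_z)$ tend to $g_{z,v}$ in $L^2$ as $h\downarrow0$. Hence $N$ is a best approximant from the closure of $\mathcal N_M$, and replacing $g_{z,v}$ by $g_\pm$ keeps us in this closure.

Suppose that $v\neq0$ at some $z$. The function $T(f-N+g_{z,v})$ is $C^2$ near $z$, since $s+t>d/2+2$. Comparing its derivative with a central difference gives
$$(f-N+g_{z,v},\ g_++g_--2g_{z,v})=o(h).$$
By (2.1), $\|g_\pm\|_2^2=\|g_{z,v}\|_2^2-\frac23c_d|v|^3h+o(h)$. So one of the two replacements lowers the error for small $h$, a contradiction. Thus $N\in\mathcal N_M$. □

From now on $f\in H^t$ for some $t>1/2$, and $N$ is exchange-optimal. Write
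$$f=T\nu,\qquad N=T\mu,\qquad\mu=\sum_ja_j\delta_{z_j},\qquad\xi=\nu-\mu,\qquad e=f-N,\qquad u=Te=A\xi .$$
Then $u(z)=(e,\phi_z)$ and $u\in H^s\subset C^1$. Varying one weight or one node gives
$$u(z_j)=0,\qquad\nabla u(z_j)=0\qquad\text{for all }j.\tag{4.1}$$
Put
$$\Theta=\sup_{i\ge0}2^{3i/2}\|Q_iu\|_\infty .$$
By (2.3) and comparison with the zero network, $\Theta\lesssim\|e\|_2\le\|f\|_2$. If $\Theta=0$, then $N=f$ and all the upper bounds are trivial, so we assume $\Theta>0$.

By (2.3),
$$\|Q_i\xi\|_\infty\lesssim2^{(d+3/2)i}\Theta,\qquad\|Q_ie\|_2\lesssim2^{di/2}\Theta .\tag{4.2}$$
For $n=2^l$, write $(\xi,\varphi)=(V_n\xi,\varphi)+\sum_{i>l}(\Delta^{-d}Q_i\xi,\Delta^d\varphi)$. This gives
$$|(\xi,\varphi)|\lesssim n^{d+3/2}\Theta\big(\|\varphi\|_1+n^{-2d}\|\Delta^d\varphi\|_1\big).\tag{4.3}$$
For an $n$-bump $\varphi$, the right side is $\lesssim n^{3/2}\Theta$.

The next lemma shows that $\Theta$ measures what can be gained by adding three units.

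**Lemma 3.** *There is a linear combination $g$ of three functions $\phi_z$ with $\|g\|_2\le1$ and $(e,g)\gtrsim\Theta$.*

**Proof.** Let $\gamma$ be the supremum of $(e,g)$ over all such combinations with $\|g\|_2\le1$. Clearly $\|u\|_\infty\lesssim\gamma$. Take orthonormal $z,v$ and $0<h\le1$, and put $z_\pm=z\cos h\pm v\sin h$. The function $\phi_{z_+}+\phi_{z_-}-2\cos h\,\phi_z$ is bounded by $h$ and vanishes where $|\langle z,x\rangle|>\tan h$. Its norm is therefore $\lesssim h^{3/2}$, and
$$|u(z_+)+u(z_-)-2u(z)|\lesssim\gamma h^{3/2}.$$
This is trivially true for $h>1$ as well. For $i\ge1$ the kernel of $Q_i$ is zonal and has mean zero. So $Q_iu(z)$ is the integral of half this second difference against the kernel. Lemma 1 gives $\|Q_iu\|_\infty\lesssim\gamma2^{-3i/2}$. □

We measure the target near $z$ at scale $2^{-l}$ by
$$D_l(z)=[\nu]_{-s,l,z}.$$
The following properties follow from Lemma 1 and (2.6). First,
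$$D_0(z)\asymp\|f\|_2,\qquad D_{l-1}(z)\lesssim D_l(z).\tag{4.4}$$
Second, if a set $Z$ has boundedly many points in each ball of radius $2^{-l}$, then $\sum_{z\in Z}\psi_{l,z}^2\lesssim1$, so
$$\sum_{z\in Z}D_l(z)^2\lesssim\|\nu\|^2_{-s,2^l}.\tag{4.5}$$
Third, if $\nu$ is a measure, Minkowski's inequality gives $\|\psi\nu_i\|_2\lesssim2^{di/2}\int\psi\,d|\nu|$, so
$$D_l(z)\lesssim2^{-3l/2}\int\psi_{l,z}\,d|\nu|.\tag{4.6}$$

**Lemma 4.** *Let $z$ be a node. For $n=2^l$ and $\psi=\psi_{l,z}$ put*
$$G_l=n^s\|\psi u\|_2+n^{-s}\|\psi V_n\xi\|_2 .$$
*Then $|u(z')|\lesssim\Theta\rho(z,z')^{3/2}$ for all $z'$, and*
$$[u]_{s,l,z}+[\mu]_{-s,l,z}\lesssim D_l(z)+G_l,\tag{4.7}$$
$$G_l\lesssim\Theta,\qquad\sum_{l\ge l_0}G_l^2\lesssim\Theta^2+D_{l_0}(z)^2\quad(l_0\ge0).\tag{4.8}$$

**Proof.** Let $L=(I-V_n)A^{-1}+n^{2s}V_n$. Its multiplier $\ell(k)$ extends to a smooth function that is constant on $[0,n]$, with $\ell\asymp(n+k)^{2s}$ and $|\ell^{(j)}|\lesssim(n+k)^{2s-j}$. Let $\eta_i$, $i\ge l$, be the multiplier of $g\mapsto g_i$, and let $S_i$ have the multiplier $\eta_i(\ell/\sum_p\eta_p^2)^{1/2}$. Then $L=\sum_iS_i^2$ and $\|\psi S_iu\|_2\asymp2^{si}\|\psi u_i\|_2$. We have
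$$(Lu,\psi^2u)=\sum_i\|\psi S_iu\|_2^2+\sum_i\big(S_iu,(S_i\psi^2-\psi^2S_i)u\big).$$

Since $\psi^2$ has degree $O(n)$, the $i$-th commutator acts only on the pieces $u_p$ with $|p-i|\le C$. By (2.6), with $\rho=\rho(z',z'')$,
$$|\psi^2(z')-\psi^2(z'')|\lesssim n\rho\,(1+n\rho)^{2b}\psi(z')\psi(z'').$$
Lemma 1 and Schur's test show that $\psi^{-1}(S_i\psi^2-\psi^2S_i)\psi^{-1}$ has norm $\lesssim n2^{(s-1)i}$ on $L^2$. Hence
$$[u]_s^2\lesssim|(Lu,\psi^2u)|+n[u]_s[u]_{s-1}.$$
Splitting the sum that defines $[u]_{s-1}$ gives $n[u]_{s-1}\le\varepsilon[u]_s+C_\varepsilon G_l$ for every $\varepsilon>0$.

Next, $Lu=\xi-V_n\xi+n^{2s}V_nu$. The last two terms contribute $O(G_l^2)$. By (4.1) and (2.7),
$$|(\xi,\psi^2u)|=|(\psi\nu,\psi u)|\lesssim D_l(z)[u]_s .$$
Thus $[u]_s\lesssim D_l(z)+G_l$. Finally $[\xi]_{-s}\lesssim[u]_s+G_l$ by (2.3), and $\mu=\nu-\xi$. This proves (4.7).

For the remaining claims fix $l_0$. Put $\beta_i=\Theta$ for all integers $i\le l_0$, and $\beta_i=2^{si}\|\psi_{l_0,z}Q_iu\|_2$ for $i>l_0$. Let $\beta_p^*=\sum_i2^{-|i-p|/2}\beta_i$. By (2.3),
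$$|\nabla^aQ_iu|\lesssim2^{(a-3/2)i}\Theta\ \text{ on }\mathbf P^d,\qquad|\nabla^aQ_iu|\lesssim2^{(a-3/2)i}\beta_i\ \text{ on }B(z,2^{-l_0}).$$
By (4.1), $u$ is the sum of the first order Taylor remainders at $z$ of the functions $Q_iu$. On $B(z,2^{-p})$, estimate these by second derivatives if $i\le p$, and by values and gradients if $i>p$. We obtain
$$|u|\lesssim2^{-3p/2}\min(\Theta,\beta_p^*)\qquad\text{on }B(z,2^{-p}),\quad p\ge-1.$$
For $p<l_0$ we used here that $\beta_p^*\ge\Theta$. This proves the pointwise bound. Summing over dyadic shells gives
$$n^s\|\psi u\|_2\lesssim\sum_{p\le l}2^{-(b-s)(l-p)}\min(\Theta,\beta^*_p).$$

By (4.2), $n^{-s}\|\psi Q_i\xi\|_2\lesssim2^{-s(l-i)}\Theta$ for $i\le l$. For $l_0<i\le l$ the same bound holds with $\beta_i$ in place of $\Theta$, because $\psi\lesssim\psi_{l_0,z}$. So $G_l\lesssim\Theta$, and $G_l\lesssim\beta_l^*$ for $l\ge l_0$. Young's inequality and (4.7) now give
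$$\sum_{l\ge l_0}G_l^2\lesssim\Theta^2+[u]^2_{s,l_0,z}\lesssim\Theta^2+D_{l_0}(z)^2.\qquad□$$

We can now show that nodes crowd together only where the target is large.

**Lemma 5.** *If $z$ is a node and $B(z,2^{-l})$ contains at least $d+4$ nodes, then $\Theta\lesssim D_l(z)$.*

**Proof.** We first show that, if $l\ge2$,
$$\Theta\lesssim D_l(z)+G_l.\tag{4.9}$$
Let $n=2^l$. Take an $n$-bump $\chi$ equal to $1$ on $B(z,1/n)$ and supported in $B(z,2/n)$. Take another, $\tilde\chi$, equal to $1$ on $B(z,2/n)$ and supported in $B(z,4/n)$. Identify the last ball with a cap of $\mathbf S^d$, so that linear functions are defined on it. By (2.7) and (4.7),
$$X:=\|\chi\mu\|_{-s,n}\lesssim D_l(z)+G_l .$$

Let $v_1,\dots,v_d$ be an orthonormal basis of $z^\perp$. Put $y_0=z$ and $y_p=z\cos(1/n)+v_p\sin(1/n)$. Let $\ell_0,\dots,\ell_d$ be the linear functions dual to these points. Each $\tilde\chi\ell_p$ is an $n$-bump, so $c_p=(\chi\mu,\tilde\chi\ell_p)$ satisfies $|c_p|\lesssim n^{3/2}X$. The measure
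$$\zeta=\chi\mu-\sum_{p=0}^dc_p\delta_{y_p}$$
annihilates linear functions, and $\|\zeta\|_{-s,n}\lesssim X$ by (2.4).

We claim that $\|T\zeta\|_2\lesssim X$. This is clear for $T(I-V_n)\zeta$. For the other part let $\|h\|_2\le1$ and $P=TV_nh$. By (2.3), $\|P\|_{W^1_\infty}\lesssim1$ and $\|\nabla^aP\|_\infty\lesssim n^{a-3/2}$ for $a\ge2$. Let $\ell$ be the linear function with the same value and gradient as $P$ at $z$. Then $n^{3/2}\tilde\chi(P-\ell)$ is an $n$-bump, so
$$|(TV_n\zeta,h)|=|(\zeta,\tilde\chi(P-\ell))|\lesssim X .$$
This proves the claim. Moreover, by (4.1) and Lemma 4,
$$|(e,T\zeta)|=\Big|\sum_pc_pu(y_p)\Big|\lesssim\Theta X .$$

Take $g$ from Lemma 3 and put $\gamma=(e,g)\gtrsim\Theta$. The network $N-T\zeta+\frac\gamma2g$ loses at least $d+4$ nodes and gains at most $d+4$. Exchange-optimality gives
$$0\le\big\|e+T\zeta-\tfrac\gamma2g\big\|_2^2-\|e\|_2^2\le C\Theta X+CX^2-\tfrac12\gamma^2 .$$
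Hence $\Theta\lesssim X$, which proves (4.9).

Now let $p$ be a positive integer and suppose that $l\ge p+2$. All the balls $B(z,2^{-i})$ with $l-p\le i\le l$ contain at least $d+4$ nodes. Square (4.9), sum over these $i$, and use (4.8):
$$(p+1)\Theta^2\le C\Theta^2+C\sum_{i=l-p}^lD_i(z)^2 .$$
Here $C$ is independent of $p$. Fix $p\ge2C$ and apply (4.4) to conclude. If $l<p+2$, then $\Theta\lesssim\|f\|_2\lesssim D_l(z)$ by (4.4). □

We turn to balls with few nodes. Let $z$ be a node and $n=2^l\ge4$, and suppose that $B(z,1/n)$ contains at most $d+3$ nodes. Divide the region between the radii $1/(4n)$ and $1/(2n)$ into $d+4$ shells of equal width. One of them contains no node. Divide that shell into three equal parts, bounded by concentric balls $B_0\subset B_1\subset B_2\subset B_3$.

Choose an $n$-bump $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_2$ and supported in $B_3$. Then $\mu'=\chi\mu$ is the restriction of $\mu$ to $B_0$. Put $\nu'=\chi\nu$, and for $\delta>0$ define
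$$\mathcal K(\delta)=\sup\{(\mu',\varphi):\ \|\varphi\|_\infty\le1,\ \operatorname{Lip}\varphi\le1/\delta\},$$
$$\Xi_0=n^{3/2}\big(\Theta+\|\nu'\|_{-s,n}\big),\qquad\Xi(\delta)=\Xi_0+\inf_{\nu'=\nu_1+\nu_2}\Big(\|A\nu_1\|_{W^3_\infty}+\delta^{-1}\|A\nu_2\|_{W^2_\infty}\Big).$$
The function $\Xi$ is finite and nonincreasing, and $\delta\,\Xi(\delta)$ is nondecreasing.

**Lemma 6.** *We have $\mathcal K(\delta)\le C\,\Xi(\delta)$ for all $\delta>0$, where $C$ depends only on $d$.*

**Proof.** *Step 1: the influence of distant nodes.* We claim that
$$\|A((1-\chi)\xi)\|_{W^3_\infty(B_1)}\lesssim n^{3/2}\Theta.\tag{4.10}$$
Let $K_i$ be the kernel of $AQ_i$, $i>l$. For $y\in B_1$ and $a\le3$, apply (4.3) to $(1-\chi)\nabla_y^aK_i(y,\cdot)$. The support of $1-\chi$ has distance $\gtrsim1/n$ from $y$. So Lemma 1 gives the bound $C2^{l-i}n^{3/2}\Theta$, which is summable in $i$.

The remaining part is $V_nu-AV_n(\chi\xi)$, and $\|V_nu\|_{W^3_\infty}\lesssim n^{3/2}\Theta$. By (4.3) and Lemma 1,
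$$|V_n(\chi\xi)(y)|\lesssim n^{3/2}\Theta\,n^d(1+n\rho(y,z))^{-d-1}.$$
Thus $\|V_n(\chi\xi)\|_1\lesssim n^{3/2}\Theta$, and (2.2) completes the proof of (4.10).

Since $u+A\mu'=A\nu'+A((1-\chi)\xi)$, for each $\delta$ we can write
$$u+A\mu'=W_1+W_2,\qquad\|W_1\|_{W^3_\infty(B_1)}+\delta^{-1}\|W_2\|_{W^2_\infty(B_1)}\lesssim\Xi(\delta).\tag{4.11}$$
Also $\mu'=\nu'-\chi\xi$. So (2.4) and (4.3) give
$$|(\mu',\varphi)|\lesssim\Xi_0\qquad\text{for every $n$-bump }\varphi.\tag{4.12}$$

*Step 2: choice of a scale.* Join the nodes in $B_0$ by a minimal spanning tree. For an edge $E$, let $|E|$ be its length and $E^\pm$ its endpoints. Removing $E$ splits the nodes into two sets at distance $|E|$ from each other. We have
$$\mu'=F_0\delta_z+\sum_EF_E(\delta_{E^+}-\delta_{E^-}),\tag{4.13}$$
where $F_0$ is the total mass and $F_E$ is the mass of the set not containing $z$. Hence
$$\mathcal K(\delta)\le|F_0|+2\sum_Ek_E(\delta),\qquad k_E(\delta)=|F_E|\min(1,|E|/\delta).$$
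By (4.12), $|F_0|\lesssim\Xi_0$, and $|F_E|\le C_c\Xi_0$ whenever $|E|\ge c/n$. The monotonicity properties of $\Xi$ give $k_E(\delta)/\Xi(\delta)\le|F_E|/\Xi(|E|)$. So it suffices to bound the last ratio.

Suppose that it is unbounded along a sequence of choices of $f,M,N,z,n$. We suppress the index of the sequence. Pass to a subsequence on which the tree is combinatorially fixed and the finitely many ratios used below converge in $[0,\infty]$. Call $E$ *bad* if $|F_E|/\Xi(|E|)\to\infty$.

For bad $E$, write $E'\succeq E$ if $\lim k_{E'}(|E|)/|F_E|>0$. This is equivalent to $k_{E'}\ge ck_E$ on $(0,\infty)$, with $c>0$ fixed along the sequence. So the relation is transitive, and $E'$ is bad as well. Choose a maximal bad edge $E$, and put
$$\delta=|E|,\qquad\alpha=|F_E| .$$
Then $\Xi(\delta)=o(\alpha)$ and $n\delta\to0$. By maximality, each edge $E'$ is of one of two kinds:

- *comparable*, meaning that $|E'|/\delta$ and $|F_{E'}|/\alpha$ have finite positive limits;
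- *negligible*, meaning that $k_{E'}(\delta)=o(\alpha)$.

Let $z_*=E^-$. Let $J$ be the set of nodes in $B_0$ at distance $O(\delta)$ from $z_*$, and let $\mu_J$ be the corresponding part of $\mu$. Choose $\delta'\le1/n$ with $\delta'/\delta\to\infty$, such that the other nodes in $B_0$ lie outside $B(z_*,2\delta')$. The two alternatives above give $\mathcal K(\delta')=o(\alpha)$.

Let $\varphi_0$ be a cutoff that vanishes on $B(z_*,\delta')$, equals $1$ outside $B(z_*,2\delta')$, and has Lipschitz constant $1/\delta'$. Fix $R$. For $y\in B(z_*,R\delta)$ and $a\le3$, the function $\varphi_0\nabla^a_y\kappa(y,\cdot)$ is bounded and has Lipschitz constant $O(1/\delta')$, by (2.2). Therefore
$$\|A(\mu'-\mu_J)\|_{W^3_\infty(B(z_*,R\delta))}\lesssim\mathcal K(\delta')=o(\alpha).\tag{4.14}$$

*Step 3: rescaling.* Put $Z(y)=z_*+\delta y$ for $y\in z_*^\perp\cong\mathbf R^d$, and extend $u$ by $u(w)=(e,\phi_w)$. Write the nodes in $J$ as $Z(y_j)/|Z(y_j)|$, and set
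$$\lambda=\sum_{j\in J}\frac{a_j}{\alpha|Z(y_j)|}\,\delta_{y_j},\qquad\text{so that}\qquad T\mu_J=\alpha\int\phi_{Z(y)}\,d\lambda(y).$$
One of the $y_j$ is $0$. After passing to a subsequence, all the $y_j$ converge. Fix a large ball $\Omega\subset\mathbf R^d$ centred at $0$.

By (4.13), $\lambda$ converges in the norm dual to $W^1_\infty(\Omega)$ to a finitely supported measure $\lambda_\infty$. Indeed, $F_0$ and the negligible edges contribute $o(1)$. Each comparable edge within $J$ contributes in the limit a multiple of a difference of two point masses. So $\lambda_\infty$ has total mass zero. It is not zero, because the two sides of $E$ stay apart and carry the limiting masses $1$ and $-1$.

By (2.1),
$$\kappa(Z(y),Z(y'))=\tfrac\pi2c_d\langle Z(y),Z(y')\rangle+\tfrac13c_d\delta^3k(y,y'),$$
where $k\to|y-y'|^3$ in $W^3_\infty(\Omega\times\Omega)$. To check this, write the second term of (2.1) as $c_d\langle w,w'\rangle(\tan\theta-\theta)$, with $\tan\theta=|w\wedge w'|/\langle w,w'\rangle$. It follows that $k$ equals
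$$\big(|y-y'|^2+\delta^2|y\wedge(y'-y)|^2\big)^{3/2}$$
times a factor that tends to $1$ with all its derivatives.

Put $U(y)=\int k(y,y')\,d\lambda(y')$. Then $U\to U_\infty=\int|\cdot-y'|^3d\lambda_\infty(y')$ in $W^2_\infty(\Omega)$. Use (4.11) and (4.14), and expand the $W^3_\infty$ terms to second order and the $W^2_\infty$ term to first order. This gives
$$u(Z(y))=\tfrac13c_d\alpha\delta^3\big(q(y)+\varepsilon(y)-U(y)\big),\qquad\|\varepsilon\|_{W^2_\infty(\Omega)}\to0.\tag{4.15}$$
Here $q$ is a polynomial of degree at most two. We have no bound on $q$, so both comparisons below are arranged to cancel it.

*Step 4: two comparisons.* Put $\mathcal E(\lambda')=\iint k\,d\lambda'd\lambda'$ and
$$\mathcal E_\infty=\iint|y-y'|^3d\lambda_\infty d\lambda_\infty=\lim\mathcal E(\lambda).$$
Let $\lambda'$ have at most $\#J$ atoms, and the same mass and first moment as $\lambda$. Replacing $\lambda$ by $\lambda'$ is an allowed exchange. By (4.15), it changes $\|e\|_2^2$ by $\frac13c_d\alpha^2\delta^3$ times the left side of
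$$\mathcal E(\lambda')-\mathcal E(\lambda)-2\int(q+\varepsilon)\,d(\lambda'-\lambda)\ge0.\tag{4.16}$$

Let $m_0$ and $p$ be the mass and first moment of $\lambda$. Then $m_0\to0$ and $p\to p_\infty=\int y\,d\lambda_\infty$. Let $\tilde\lambda$ be the image of $\lambda$ under $y\mapsto2y$, and consider
$$\lambda_0=\tfrac12\tilde\lambda+\tfrac12m_0\delta_0,\qquad\lambda_\pm=m_0\delta_0\pm(\delta_{\pm p}-\delta_0).$$
All three are allowed, since $0$ is an atom of $\lambda$ and $\#J\ge2$. Their second moments are twice that of $\lambda$, and $\pm pp^{\mathsf T}$. So the average $\frac12\lambda_0+\frac14\lambda_++\frac14\lambda_-$ has the same moments as $\lambda$ up to order two.

Average (4.16) with these weights. The polynomial $q$ cancels, and the terms with $\varepsilon$ tend to zero. Since $\mathcal E(\lambda_0)\to2\mathcal E_\infty$ and $\mathcal E(\lambda_\pm)\to-2|p_\infty|^3$, we obtain $-|p_\infty|^3\ge0$. Thus $p_\infty=0$.

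For the second comparison define
$$\mathcal Pg(y)=2g(y)-2g(0)-\langle y,\nabla g(y)+\nabla g(0)\rangle .$$
This operator annihilates polynomials of degree at most two, and maps $W^2_\infty(\Omega)$ boundedly into $W^1_\infty(\Omega)$. By (4.1), $\mathcal P(u\circ Z)$ vanishes at every $y_j$. So (4.15) gives
$$\int\mathcal PU\,d\lambda=\int\mathcal P\varepsilon\,d\lambda\to0 .$$
The mass and first moment of $\lambda_\infty$ vanish, and symmetrization gives $\int\langle y,\nabla U_\infty\rangle\,d\lambda_\infty=\frac32\mathcal E_\infty$. Hence
$$0=\int\mathcal PU_\infty\,d\lambda_\infty=2\mathcal E_\infty-\tfrac32\mathcal E_\infty .$$
However, $|y|^3$ is strictly conditionally positive definite of order two [20, Chapter 8]. This means that $\mathcal E_\infty>0$ for every nonzero finitely supported measure that annihilates affine functions. The contradiction proves the lemma. □

To combine Lemmas 5 and 6 we attach a scale to each node. Given $l_*\ge2$, let $l_j$ be the least $l\ge l_*$ for which $B(z_j,2^{-l})$ contains at most $d+3$ nodes. A ball of radius $2^{-l}$ contains boundedly many nodes with $l_j=l$. In particular at most $C_02^{dl_*}$ nodes have $l_j=l_*$, where $C_0\ge1$ depends only on $d$.

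Choose $l_*\ge2$ as large as possible with $C_02^{dl_*}\le M/4$. If there is no such integer, take $l_*=2$ and call $M$ *small*. In both cases $2^{l_*}\asymp M^{1/d}$. Call $j$ *crowded* if $l_j>l_*$. Lemma 5 and (4.4) give
$$\Theta\lesssim D_{l_j}(z_j)\qquad\text{for crowded }j.\tag{4.17}$$
By Lemma 3, $N$ has at least $M-2$ nodes. So at least $M/2$ indices are crowded unless $M$ is small.

Let $\chi_j$, $\mathcal K_j$ and $\Xi_j$ be the objects of Lemma 6 for $z=z_j$ and $l=l_j$. The supports of the $\chi_j$ overlap at most $d+3$ times. Indeed, if several supports contain the same point and $l_{j_0}$ is the least of their scales, then all their centres lie in $B(z_{j_0},2^{-l_{j_0}})$.

**Proof of Theorem 1.** Existence follows from Lemma 2. Normalize $|f|_{\mathcal B}=|\nu|(\mathbf P^d)=1$. We first show that
$$\Theta\sum_j2^{3l_j/2}\lesssim1,\qquad\Theta\lesssim M^{-1-3/(2d)}.\tag{4.18}$$

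Let $j$ be crowded. By (4.17), (4.6) and (2.6), there is an integer $p\ge0$ such that
$$2^{3l_j/2}\Theta\lesssim2^{-(b-1)p}\,|\nu|\big(B(z_j,2^{p-l_j})\big).$$
Let $J_p$ be the set of crowded indices that satisfy this inequality with a given $p$. Select a disjoint subfamily of their balls greedily, starting from the smallest radius. Each ball with $j\in J_p$ meets a selected ball with index $j'$ and $l_{j'}\ge l_j$. For given $j'$ and $l$, this happens for $O(2^{dp})$ indices with $l_j=l$. Summing a geometric series in $l$, we get
$$\Theta\sum_{j\in J_p}2^{3l_j/2}\lesssim2^{dp}\,\Theta\sum_{j'\text{ selected}}2^{3l_{j'}/2}\lesssim2^{(d+1-b)p}.$$
This is summable in $p$, which bounds the sum over crowded indices.

If $M$ is not small, the other indices are fewer and have smaller terms, and there are at least $M/2$ crowded ones. Both parts of (4.18) follow. If $M$ is small, they follow by using also $\Theta\lesssim\|f\|_2\lesssim1$.

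Apply Lemma 6 with $\nu_2=0$ and let $\delta\to0$. By (2.2) and (2.4),
$$|a_j|\lesssim2^{3l_j/2}\Theta+\int\chi_j\,d|\nu| .$$
Now sum over $j$. By (4.18) and the bounded overlap, we obtain (3.1).

Consequently $\xi$ is a measure of total variation $O(1)$. So $\|Q_i\xi\|_1\lesssim1$ and $\|Q_i\xi\|_\infty\lesssim2^{di}$. Together with (4.2) this gives
$$\|Q_ie\|_2^2\asymp2^{-2si}\|Q_i\xi\|_2^2\lesssim\min\big(2^{di}\Theta^2,\ 2^{-3i/2}\Theta,\ 2^{-3i}\big).$$
Use the first two bounds, switching at $2^i\asymp M^{1/d}$. By (4.18), this gives $\|e\|_2^2\lesssim M^{-1-3/d}$. Use the last two, switching at $2^i\asymp\Theta^{-2/3}$, to get $\|e\|_{H^1}^2\lesssim\Theta^{2/3}$. This proves (3.2). □

**Proof of Theorem 2.** Existence follows from Lemma 2. Let $1/2<t<3/2$ and put $\mathcal D=\|\nu\|_{t-s,2^{l_*}}$. Since $0<t<s$, summation in each degree gives, for every distribution $g$,
$$\sum_{i\ge l_*}2^{2ti}\|g\|^2_{-s,2^i}\asymp\|g\|^2_{t-s,2^{l_*}}.\tag{4.19}$$
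By (4.17), (4.5) and (4.19), the sum of $2^{2tl_j}\Theta^2$ over crowded $j$ is $\lesssim\mathcal D^2$. The other indices, and small $M$, are handled as in the preceding proof. So
$$\Theta^2\sum_j2^{2tl_j}\lesssim\mathcal D^2,\qquad2^{(2t+d)l_*}\Theta^2\lesssim\mathcal D^2.\tag{4.20}$$

Next we show that, for each $j$,
$$\sum_{i\ge l_j}2^{(2t-3)i}\mathcal K_j(2^{-i})^2\lesssim2^{2tl_j}\Theta^2+\|\chi_j\nu\|^2_{t-s,2^{l_j}}.\tag{4.21}$$
Write $l=l_j$, $n=2^l$, $\nu'=\chi_j\nu$ and $c_p=2^{(t-s)p}\|Q_p\nu'\|_2$ for $p>l$. In the definition of $\Xi_j(2^{-i})$ take $\nu_1=V_{2^i}\nu'$. By (2.3),
$$\|AQ_p\nu'\|_{W^a_\infty}\lesssim2^{(a-3/2-t)p}c_p\qquad(a=2,3).$$
Since $\nu'$ is supported in $B(z_j,1/n)$, Lemma 1 and (2.4) give
$$\|AV_n\nu'\|_{W^3_\infty}\lesssim\|V_n\nu'\|_1\lesssim n^{3/2}\|\nu'\|_{-s,n}\le n^{3/2-t}\|\nu'\|_{t-s,n}.$$
Therefore
$$2^{(t-\frac32)i}\,\Xi_j(2^{-i})\lesssim2^{-(\frac32-t)(i-l)}\big(n^t\Theta+\|\nu'\|_{t-s,n}\big)+\sum_{l<p\le i}2^{-(\frac32-t)(i-p)}c_p+\sum_{p>i}2^{-(t-\frac12)(p-i)}c_p .$$
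Lemma 6 and Young's inequality give (4.21).

For each $i\ge l_*$ take a partition of unity by $2^i$-bumps $\varphi$ whose supports have diameter at most $2^{-i}/4$ and bounded overlap. By (2.5),
$$\|\mu\|^2_{-s,2^i}\lesssim\sum_\varphi\|\varphi\mu\|^2_{-s,2^i}.$$
For each nonzero term choose a node $z_j$ in the support of $\varphi$. There are two cases.

If $l_j>i$, then $B(z_j,2^{-i})$ contains at least $d+4$ nodes. By (2.7) and Lemmas 4 and 5,
$$\|\varphi\mu\|_{-s,2^i}\lesssim D_i(z_j)+\Theta\lesssim D_i(z_j).$$
By (4.5), these terms contribute $O(\|\nu\|^2_{-s,2^i})$.

If $l_j\le i$, then $\chi_j=1$ on the support of $\varphi$. By duality and (2.4),
$$\|\varphi\mu\|_{-s,2^i}\lesssim2^{-3i/2}\mathcal K_j(2^{-i}).$$
Each $j$ occurs boundedly often for a given $i$.

Multiply by $2^{2ti}$ and sum over $i$. From (4.19)–(4.21) and (2.5) we obtain
$$\|\mu\|^2_{t-s,2^{l_*}}\lesssim\mathcal D^2+\sum_j\Big(2^{2tl_j}\Theta^2+\|\chi_j\nu\|^2_{t-s,2^{l_j}}\Big)\lesssim\mathcal D^2 .$$
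So $\|\xi\|_{t-s,2^{l_*}}\lesssim\mathcal D$, which controls the pieces $Q_ie$ with $i>l_*$. The pieces with $i\le l_*$ are controlled by (4.2) and (4.20). Altogether, for $0\le t'\le t$,
$$\|e\|_{H^{t'}}\lesssim M^{-(t-t')/d}\,\mathcal D.\tag{4.22}$$

Finally,
$$\mathcal D^2\asymp\sum_k(M^{1/d}+k)^{2(t-s)}(1+k)^{2s}\|Y_kf\|_2^2 .$$
Thus $\mathcal D\lesssim\|f-P\|_{H^t}+M^{-(s-t)/d}\|P\|_{H^s}$ for every SP $P$, which proves (3.3). Taking $P=0$ gives the bound on $\|N\|_{H^t}$, and the density of the SPs gives convergence.

The same formula gives $\mathcal D\lesssim M^{-(r-t)/d}\|f\|_{H^r}$ for $t\le r\le s$. This proves (3.4) for orders above $1/2$. For lower orders, apply (4.22) with any $t$ strictly between $1/2$ and $\min(r,3/2)$. □

**Proof of Theorem 3.** (i) Take $2M$ disjoint balls of radius $1/n$, with $n\asymp M^{1/d}$. Place in each a copy of one $n$-bump of height $1$, and let $\varphi$ be the sum of the copies. Put $\nu=n^{s-r-2d}\Delta^d\varphi$ and $f=T\nu$. By (2.4) and (2.5),
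$$\|f\|_{H^r}\lesssim n^{s-r-2d}\|\varphi\|_{H^{2d+r-s}}\lesssim1 .$$
Given $N\in\mathcal N_M$, let $\varphi'$ be the sum of the bumps in $M$ balls that contain no node. Then
$$|(\nu-\mu,\varphi')|=n^{s-r-2d}\|(-\Delta)^{d/2}\varphi'\|_2^2\gtrsim n^{s-r},\qquad\|\varphi'\|_{H^{s-t}}\lesssim n^{s-t}.$$
Hence $\|f-N\|_{H^t}\gtrsim n^{t-r}$. Dividing $f$ by a constant proves (i).

(ii) Fix $y\in\mathbf P^d$ and an integer $l\ge2$, to be chosen below. Let $\nu$ be a smooth probability density with $\nu\gtrsim1$ everywhere and $\nu\gtrsim2^{dl}$ on $B(y,2^{-l-1})$. Let $f=T\nu$, and let $N$ be exchange-optimal.

Some ball of radius $1/n$ contains no node, where $n\asymp M^{1/d}$ is a power of two. Test $\xi$ with a nonnegative $n$-bump of height $1$ in that ball. By (4.3), $n^{-d}\lesssim n^{3/2}\Theta$. So
$$\Theta\ge c_1M^{-1-3/(2d)},$$
with $c_1$ independent of $l$.

If $B(y,2^{-l-1})$ contained $d+4$ nodes, Lemma 5 and (4.6) would give $\Theta\le C_12^{-3l/2}$. Choose $l$ with $2^{3l/2}\asymp M^{1+3/(2d)}$, large enough to exclude this. Then $B(y,2^{-l-1})$ contains at most $d+3$ nodes, so it contains a ball of radius $\asymp2^{-l}$ without nodes. For a nonnegative $2^l$-bump $\varphi$ of height $1$ in that ball,
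$$1\lesssim(\xi,\varphi)\le\|\xi\|_{H^{1-s}}\|\varphi\|_{H^{s-1}}\lesssim2^{l/2}\|f-N\|_{H^1}.$$
This is the stated lower bound.

For the upper bound we use stratified sampling, as in [16]. Split $\nu$ into at most $M$ pieces, each of mass $O(1/M)$ and supported in a set of diameter $O(M^{-1/d})$. Replace each piece by a single atom of the same mass, placed independently according to the normalized piece. Since $\|\phi_z-\phi_{z'}\|^2_{H^1}\lesssim\rho(z,z')$, the expected squared $H^1$ error is
$$\lesssim M\cdot M^{-2}\cdot M^{-1/d}=M^{-1-1/d}.$$
Some choice of the atoms does at least this well. □
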